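# The Price of Commitment in Sequential Linear Bandits with Silent Task Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

An explore-then-commit algorithm for sequential linear bandits can notice a new task by watching the reward of its committed action. The known guarantee for this approach assumes that every switch changes that reward. We ask what commitment costs when switches may be silent. For ellipsoidal action sets and non-stationary low-dimensional representations, we determine the minimax regret, up to logarithmic factors, as a function of how often the action may change and how far it may travel. For tasks of length $N$ in fixed dimension, polylogarithmically many changes per task give regret $N^{2/3}$ per task, whereas with two arms the regret would be nearly linear. A polylogarithmic travel distance per task gives $N^{5/9}$. The upper bounds come from a polynomial-time algorithm that commits to a slowly and randomly dithered action. It needs neither detectability nor task diversity.

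## 1. Introduction and Problem Setup

An agent facing a sequence of related tasks must learn what they share and notice when one task gives way to the next. The ORLT algorithm of Qin et al. (2021) explores each task briefly, commits to one action, and waits for the reward to move. Commitment is attractive whenever changing the action is expensive, as with a price, a dose, or the set point of a plant.

However, a switch from $\theta$ to $\theta+w$ is *silent* if $w$ is orthogonal to the committed action. The reward stays the same, although the action may have become poor. Qin et al. exclude such switches by assumption. We ask how well an agent can do without that assumption if it must still stay committed. We measure commitment by the number of action changes and by the distance the action travels.

**Related Work** For $S$ tasks of length $N$ and $n_{\rm c}$ successive $r$-dimensional representations in $\mathbb R^d$, Qin et al. (2021, 2022) obtain regret $\tilde O(Sr\sqrt N+dr\sqrt{n_{\rm c}SN})$ plus detection costs, assuming diversity and detectability. The second term exceeds the lower bound adapted from Yang et al. (2021) by a factor $\sqrt r$. Duong et al. (2024, 2026) remove diversity for one representation and known task boundaries, reaching $\tilde O(Sr\sqrt N+d(SN)^{2/3}+Sd^2+Nr)$. Khosravi and Huo (2026) follow a moving subspace using probing rounds.

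Non-stationary bandit algorithms usually keep exploring (Auer et al., 2019; Wei and Luo, 2021; Gerogiannis et al., 2025), or assume that changes affect all arms (Komiyama et al., 2024). Limited switching has been studied against a fixed best arm (Dekel et al., 2014; Altschuler and Talwar, 2018; Simchi-Levi and Xu, 2019). We know of no earlier bounds on the cost of silent switches for a committed linear bandit agent.

The closest technique is due to Cutkosky et al. (2022). In a stationary bandit, they test a proposed action by alternating it with fixed random perturbations. Our agent cannot afford to alternate, so the small probability of an uninformative perturbation governs its regret. Dithering is classical in extremum seeking (Krstić and Wang, 2000), and sums of dyadically refreshed random variables appear in Voss's $1/f$ noise generator (Gardner, 1978). We also borrow tests of random precision (Auer et al., 2019), enlargement of a subspace by tasks that do not fit it (Balcan et al., 2015; Cao et al., 2022), and the determinant potential (Abbasi-Yadkori et al., 2011).

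**Problem Setup** The action set is the unit ball of $\mathbb R^d$. Any centered ellipsoid reduces to this case by a linear change of variables, with norms measured in the new coordinates. In each round $t\le T:=SN$, the agent plays $x_t$ and observes $y_t=x_t^\top\theta_t+\eta_t$. The noise is i.i.d., centered and $1$-sub-Gaussian. The regret is
$$R_T=\sum_{t=1}^T\big(\|\theta_t\|-x_t^\top\theta_t\big).$$
Throughout, $2\le r\le d$, $S\ge2$, and $N\ge d^4/r^2$ is a multiple of $4$.

**Assumption 1 (Non-Stationary Tasks and Representations)** *The sequence $(\theta_t)$ is fixed in advance and satisfies $1/2\le\|\theta_t\|\le1$. It consists of constant pieces, called tasks, each lasting at least $N/2$ rounds. The tasks split into at most $n_{\rm c}$ consecutive runs, each spanning at most $r$ dimensions.*

The agent knows $d,r,n_{\rm c},S,N$, but no switch times. It *meets the budgets* $K,V\in(0,\infty]$ if, on every such sequence,
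$$\mathbb E\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}\le K,\qquad \mathbb E\sum_{t=2}^T\|x_t-x_{t-1}\|\le V.$$
The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$, $\tilde\Theta$ and $\lesssim$ hide constants and powers of $\log T$.

**Contributions** Let $M=\min\{rn_{\rm c},S\}$ and $K_0=rS+dM$, and define
$$F(p,m)=\underbrace{p\sqrt{mT}}_{\text{estimation}}+\underbrace{\Big(\frac{pm^2T^2}{K}\Big)^{1/3}}_{\text{limited changes}}+\underbrace{\Big(\frac{p^4m^6T^5}{V^2}\Big)^{1/9}}_{\text{limited travel}}.$$
First, for all $K,V\ge K_0\log^CT$, we prove that the minimax regret is
$$\tilde\Theta\big(\underbrace{F(r,S)}_{\text{task switches}}+\underbrace{F(d,M)}_{\text{new directions}}\big).$$
Second, we show that $K\le cK_0$ forces linear regret, and that an agent with two arms fares much worse than one on the ball. In fixed dimension, and up to logarithmic factors, the results are as follows.

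| Restriction per task | Minimax regret per task |
|---|---|
| None | $N^{1/2}$ |
| Travel $\log^CT$ | $N^{5/9}$ |
| $\log^CT$ changes | $N^{2/3}$ |
| $\log^CT$ changes, two arms | $N$ |

Keeping the rate $\sqrt N$ takes about $\sqrt N$ changes and travel $N^{1/4}$ per task.

As a by-product, unlimited budgets give regret $\tilde O(Sr\sqrt N+d\sqrt{rn_{\rm c}SN})$. In our range of $N$ and with $n_{\rm c}$ and $S$ known, this improves the worst-case bounds of Qin et al. and Duong et al. quoted above.

## 2. Dithered Representation Learning and Transfer Algorithm

We first explain the rates informally. Suppose that there are $m$ switches in dimension $p$, and that the agent adds a random offset of size $\sigma$ per coordinate to its greedy action. By curvature, this costs $p\sigma^2$ per round. If the offset is held for $h$ rounds, a switch goes unnoticed when it moves the reward by less than $h^{-1/2}$. This has probability about $1/(\sigma\sqrt h)$ and then costs $h$. Minimizing $Tp\sigma^2+m\sqrt h/\sigma$ gives $(pm^2Th)^{1/3}$.

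A change budget gives $h=T/K$. Under a travel budget, the agent must move a distance $\sqrt{p/h}$ in a random direction to expose the switch within $h$ rounds. Equating this with $hV/T$ gives $h=(pT^2/V^2)^{1/3}$.

**Parameters** Let $(p_1,m_1)=(r,S)$ and $(p_2,m_2)=(d,M)$. Let $\ell=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$, and set
$$\gamma=\frac{F(r,S)+F(d,M)}T,\qquad \lambda_i=\frac{\gamma T}{m_i},\qquad \sigma_i^2=\frac\gamma{p_i},\qquad H=\frac T{K_0},$$
$$n_{\rm L}=\Big\lceil\frac{\min\{\lambda_2,N/20\}}d\Big\rceil,\quad n_{\rm T}=\Big\lceil\frac{\lambda_1}r\Big\rceil,\quad k=12r\ell,\quad \rho=\ell^2\sqrt\gamma,\quad \tau=\frac{\ell^4}{\sqrt H}.$$
Let $h_i$ be the smallest power of two that is at least $\max\{1,\,T/K,\,(p_iT^2/V^2)^{1/3}\}$. If $\gamma>\ell^{-6}$, the agent plays a constant action, whose regret is at most $2T\lesssim\gamma T$. We therefore assume $\gamma\le\ell^{-6}$ in the algorithm and its analysis.

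**Representation Switch Detection** The agent keeps a list of at most $k$ vectors, initially empty. Its representation $U$ is the span of this list and the first basis vector $e_1$. We write $P_U$ for the orthogonal projection onto $U$.

The outlier detection test OD draws $\zeta$ uniformly from $(0,1)$ and sets
$$n=\min\{\lfloor n_{\rm L}/\ell^4\rfloor,\lceil\lambda_1/\zeta\rceil\}.$$
It draws independent uniform unit vectors $u_1,\dots,u_\ell$ and plays each $P_{U^\perp}u_j$ for $n$ consecutive rounds. It *fires* if one of the $\ell$ average rewards exceeds $2\sqrt{\ell/n}$ in absolute value.

**Representation Learning and Transfer** Exploration proceeds as follows.

> **Algorithm 1** Explore$(U)$
>
> 1. Run OD and set $W=U$.
> 2. (RepL) If OD fired, play each of $e_1,\dots,e_d$ for $n_{\rm L}$ consecutive rounds. Let $z$ be the vector of average rewards, and set $W=U+\operatorname{span}(z)$.
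> 3. (RepT) Play each vector of an orthonormal basis of $W$ for $n_{\rm T}$ consecutive rounds. Let $\hat\theta\in W$ have the average rewards as its coordinates.
> 4. Return $W$ and $\hat g=\hat\theta/\|\hat\theta\|$, with $\hat g=e_1$ if $\hat\theta=0$.

**Task Switch Detection** Given $W$ and $\hat g$, let $P_1=P_W-\hat g\hat g^\top$ and $P_2=I-P_W$. Number the commitment rounds $s=1,2,\dots$. The dither is $v(s)=v_1(s)+v_2(s)$, where
$$v_i(s)=\sigma_i\,\xi_i(\lfloor\log_2s\rfloor)+\sum_{\substack{b\in\{h_i,2h_i,4h_i,\dots\}\\ b\le N}}a_i(b)\,\xi_i(b,\lceil s/b\rceil),\qquad a_i(b)=\min\Big\{\sigma_i,\frac b{h_i^{3/2}}\Big\}.$$
All vectors $\xi_i(\cdot)$ and $\xi_i(\cdot,\cdot)$ are independent with law $\mathcal N(0,P_i)$. The first layer is constant on each *stage* $[2^j,2^{j+1})$. Layer $b$ is refreshed every $b$ rounds, and faster layers have smaller amplitudes to save travel.

The agent plays $\sqrt{1-\rho^2}\,\hat g$ plus the projection of $v(s)$ onto the ball of radius $\rho$. This action is feasible because $v(s)\perp\hat g$.

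For an interval $I$, let $\bar y_I$ be its average reward and let $\phi_I=\sqrt{\ell/|I|}$. The agent raises an *alarm* as soon as some intervals $I,J$ of elapsed commitment rounds satisfy
$$|\bar y_I-\bar y_J|>2\tau+\phi_I+\phi_J\qquad\text{or}\qquad \bar y_I<\tfrac14-\phi_I.\tag{1}$$

**The Main Algorithm: DRLT** Divide the horizon into $4S$ *frames* of length $N/4$. Each frame meets at most two tasks.

> **Algorithm 2** One frame of DRLT
>
> 1. Run Explore$(U)$.
> 2. Commit with dither until an alarm is raised.
> 3. After an alarm, run Explore$(U)$ again, then play its output $\hat g$.
>
> When the frame ends, abandon any unfinished step. If OD fired in step 1, store the resulting $z$ with probability $1/2$, first emptying the list if it is full.

The coin flip lets us compare a frame containing a switch with its neighbors. This controls the number of corrupted vectors that are stored.

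**Theorem 1 (Upper bound for the regret)** *Let Assumption 1 hold and let $K,V\ge K_0$. In expectation, DRLT changes its action $\tilde O(K)$ times, travels a distance $\tilde O(V)$, and has regret*
$$\mathbb ER_T=\tilde O\big(F(r,S)+F(d,M)\big).$$
*Hence, if $K,V\ge K_0\log^CT$, running DRLT with $K/\log^CT$ and $V/\log^CT$ meets the budgets $K,V$ with the same regret bound.*

**Lower bound.** Every term of Theorem 1 is necessary.

**Theorem 2 (Lower bound for the regret)** *Let the noise be standard Gaussian and let $K,V\ge K_0$. For every algorithm meeting these budgets, some sequence satisfying Assumption 1 gives*
$$\mathbb ER_T\ge c\big(F(r,S)+F(d,M)\big).$$

**Proposition 1 (Limits of commitment)** *Let the noise be standard Gaussian, and consider any algorithm meeting the change budget $K$.*

*(a) If $K\le cK_0$, its worst-case expected regret is $\Omega(T)$.*

*(b) If the action set is replaced by $\{e_1,e_2\}$ and $S\le K\le cT$, its worst-case expected regret against the better arm is $\Omega(ST/K)$.*

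## 3. Conclusions and Future Work

On an ellipsoid, randomizing the committed action can replace the assumption that switches are detectable. The remaining price is set by how long the action stays effectively unchanged, and it gives the exponents $2/3$ and $5/9$.

Our analysis leaves open tasks shorter than $d^4/r^2$, travel budgets below $K_0$, unknown $n_{\rm c}$, and the logarithmic factors. It also relies on the tasks being fixed in advance.

# Appendix

## A. Instrumental Lemmas

Write $\varepsilon^2=d/n_{\rm L}$. In Appendices A–C, the constants $C$ do not depend on $C_0$, so we may assume that $\ell$ exceeds any fixed multiple of them.

**Lemma 1 (Parameter inequalities)** *For $i=1,2$:*

*(a) $p_i^2/\gamma\le\lambda_i$, $\ \sqrt{h_i}/\sigma_i\le C\lambda_i$, $\ N/(H\sigma_i^2)\le2\lambda_i$, $\ H\le N$, and $h_i\le CH$.*

*(b) $r/\sqrt N\le\gamma\le Cr/d$.*

*(c) $\varepsilon^2\le21\gamma$, $\ r/n_{\rm T}\le\gamma$, $\ d/\lambda_1\le\sqrt\gamma$, and $\sigma_1^2r/n_{\rm T}+\sigma_2^2(\varepsilon^2+d/\lambda_1)\le C/H$.*

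*(d) $n_{\rm L}\ge\ell^4$, and Explore lasts at most $N/4$ rounds.*

*Proof.* (a) The first inequality restates $\gamma T\ge p_i\sqrt{m_iT}$. The second follows from it if $h_i=1$, and from $p_im_i^2Th_i\le2(\gamma T)^3$ otherwise.

Next, $N/H=r+dM/S\in[1,2d]$. Hence $N/(H\sigma_2^2)\le2\lambda_2$ and $N/(H\sigma_1^2)\le\lambda_1+\lambda_2M/S=2\lambda_1$. Finally, $H\ge N/(2d)\ge d/2$ and $K,V\ge K_0$ give $h_i\le CH$.

(b) The lower bound follows from $\gamma T\ge r\sqrt{ST}$. Since $K,V\ge p_im_i$, the three terms of $F(p_i,m_i)/T$ are at most $d/\sqrt N$, $N^{-1/3}$ and $(d^2/N^4)^{1/9}$. Each is at most $r/d$ because $N\ge d^4/r^2$.

(c) By (a), (b) and $d^2\le r\sqrt N$,
$$\varepsilon^2\le\frac{d^2}{\lambda_2}+\frac{20d^2}N\le21\gamma,\qquad \frac r{n_{\rm T}}\le\frac{r^2}{\lambda_1}\le\gamma,\qquad \frac d{\lambda_1}\le\frac d{r\sqrt N}\le\sqrt\gamma.$$
The last expression in (c) is at most $r/N+dM/T+20\gamma d/N+1/N$. Now use (b) and $1/H=r/N+dM/T$.

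(d) We have $n_{\rm L}\ge1/(21\gamma)\ge\ell^4$. Since $d\le\sqrt N\le\gamma N$, the length of Explore is at most $2dn_{\rm L}+(k+2)n_{\rm T}\le N/10+C\ell\gamma N\le N/4$. ∎

Let $\psi_f$ be the vector of noise averages in the RepL call made during step 1 of frame $f$. Set $\psi_f=0$ if there is no such call.

**Lemma 2 (Good event)** *With probability at least $1-T^{-2}$, the following event $\mathcal G$ holds.*

*(G1) Every interval $I\subseteq[1,T]$ has $|\bar\eta_I|\le\phi_I$.*

*(G2) In every OD call, for each task $\theta$ of its frame, with $\delta=\operatorname{dist}(\theta,U)$,*
$$\frac{\delta}{2\sqrt d}\le\max_j|u_j^\top P_{U^\perp}\theta|\le\delta\sqrt{\ell/d}.$$

*(G3) Every dither satisfies $\|v(s)\|\le\rho$. For each task $\theta$ of its frame, it also satisfies $|v(s)^\top\theta|^2\le\ell^2\sum_i\sigma_i^2\|P_i\theta\|^2$.*

*(G4) Every matrix whose columns are the $\psi_f$ of at most $k$ distinct frames has squared operator norm at most $\ell^3\varepsilon^2$.*

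*Proof.* We use standard tail bounds (Vershynin, 2018), conditionally on the past. Each inequality in (G1) fails with probability at most $2e^{-\ell/2}$. In (G2), the upper bound fails with probability at most $2\ell e^{-\ell/2}$. The lower bound fails with probability at most $(13/16)^\ell$, by the Paley–Zygmund inequality.

Each $v_i$ has at most $\ell$ layers, and $\operatorname{rank}P_1\le k+1$. Thus $\mathbb E\|v(s)\|^2\le14\ell^2\gamma$ and $\operatorname{Var}(v(s)^\top\theta)\le\ell\sum_i\sigma_i^2\|P_i\theta\|^2$. A centered Gaussian vector $X$ has $\Pr(\|X\|^2>\ell\,\mathbb E\|X\|^2)\le2e^{-\ell/4}$, which gives (G3).

For (G4), fix a set of frames and unit vectors $u$ and $(\alpha_f)$. The martingale sum $\sum_f\alpha_fu^\top\psi_f$ is sub-Gaussian with variance proxy $1/n_{\rm L}$. Taking $1/4$-nets and all sets of frames bounds the failure probability by $2\cdot9^{d+k}(T+1)^ke^{-d\ell^3/8}$. A union bound completes the proof for large $C_0$. ∎

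## B. Supporting Results for Representation Learning and Transfer

Let $q(\theta,U)$ be the probability that OD fires when the task is $\theta$ throughout the test.

**Lemma 3 (Outlier detection)** *Let $\delta=\operatorname{dist}(\theta,U)$.*

*(a) On $\mathcal G$, consider a completed OD call during which the task is $\theta$. If it fires, then $\delta^2>\ell^4\varepsilon^2$. Otherwise $\delta^2\le36\ell d/n$.*

*(b) $\min\{N\delta^2,\lambda_2\}\lesssim\lambda_1+\lambda_2\,q(\theta,U)$.*

*(c) Given the past, an OD call in a frame with tasks $\theta,\theta'$ fires with probability at most $q(\theta,U)+q(\theta',U)$.*

*Proof.* (a) By (G1) and (G2), firing implies $\delta\sqrt{\ell/d}>\sqrt{\ell/n}$, so $\delta^2>d/n\ge\ell^4\varepsilon^2$. Not firing implies $\delta/(2\sqrt d)\le3\sqrt{\ell/n}$.

(b) If $\delta^2\le72\ell^5\varepsilon^2$, then $N\delta^2\lesssim N\gamma=\lambda_1$. Otherwise, apply the argument for (a) to a single test. Outside an event of probability $T^{-2}$, it fires whenever $\lambda_1/\zeta>36\ell d/\delta^2$. Thus
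$$q(\theta,U)+T^{-2}\ge\min\{1,\lambda_1\delta^2/(36\ell d)\}.$$
Multiply by $\lambda_2$, and use $\lambda_1\lambda_2/d\ge N$ and $\lambda_2T^{-2}\le1\le\lambda_1$.

(c) Couple the call with two constant-task tests that use the same $\zeta$, directions and noise. Each observed average is a convex combination of the corresponding averages under $\theta$ and $\theta'$. If the actual test fires, one of these two tests fires. ∎

**Lemma 4 (Accuracy of exploration)** *On $\mathcal G$, if Explore is completed while the task remains $\theta$, then*
$$\|P_1\theta\|^2\le C\ell^2r/n_{\rm T},\qquad \|P_2\theta\|^2\le C(\ell^5\varepsilon^2+\ell d/\lambda_1),\qquad \hat g^\top\theta\ge3/8.$$

*Proof.* Since $P_1\hat\theta=0$, (G1) gives
$$\|P_1\theta\|^2\le\|P_W\theta-\hat\theta\|^2\le(k+2)\ell/n_{\rm T}.$$
If OD fired, then $\|P_2\theta\|^2\le\|z-\theta\|^2\le\ell\varepsilon^2$. Otherwise Lemma 3(a) gives the second bound. By Lemma 1(c) and $\gamma\le\ell^{-6}$, we obtain $\|\hat\theta-\theta\|^2\le C/\ell\le1/256$. Hence $\hat g^\top\theta\ge\|\hat\theta\|-1/16\ge3/8$. ∎

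Let $U_f$ be the representation used in frame $f$, and let $\theta_f^-,\theta_f^+$ be the parameters in its first and last rounds. Define $q_f=q(\theta_f^-,U_f)+q(\theta_f^+,U_f)$.

**Lemma 5 (Number of outliers)** $\mathbb E\sum_fq_f\lesssim M$.

*Proof.* Call a frame *clean* if it lies within one task, and let
$$Q=\mathbb E\sum_{f\text{ clean}}q(\theta_f^-,U_f).$$
If $f$ is not clean, then $f-1$ and $f+1$ exist and are clean, with parameters $\theta_f^-$ and $\theta_f^+$ respectively. The coin flip leaves $U_{f+1}=U_f$ with conditional probability at least $1/2$. Also, $U_f=U_{f-1}$ unless frame $f-1$ stores a vector, which has conditional probability $q(\theta_f^-,U_{f-1})/2$. Therefore
$$\mathbb Eq(\theta_f^+,U_f)\le2\,\mathbb Eq(\theta_f^+,U_{f+1}),\qquad \mathbb Eq(\theta_f^-,U_f)\le\tfrac32\,\mathbb Eq(\theta_f^-,U_{f-1}).$$
Summing over frames gives $\mathbb E\sum_fq_f\le6Q$.

Let $Y$ count all stored vectors, and let $Y_0$ count those from clean frames. Then $\mathbb EY_0=Q/2$, and Lemma 3(c) gives $\mathbb EY\le3Q$. Group the vectors from clean frames, starting a new group whenever the list is emptied or a new run of Assumption 1 begins. There are at most $n_{\rm c}+Y/k$ groups.

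We claim that on $\mathcal G$ each group has at most $r\ell$ members. Let its members be $z_1,\dots,z_j$, where $j\le k$, and let $\vartheta_1,\dots,\vartheta_j$ be the corresponding tasks. Put
$$\beta^2=\ell^3\varepsilon^2,\qquad G_i=\beta^2I+\sum_{i'<i}\vartheta_{i'}\vartheta_{i'}^\top.$$
Let $P$ project onto $U_f^\perp$, where $f$ is the frame producing $z_i$. It annihilates $z_1,\dots,z_{i-1}$, so (G4) gives $\|PG_iP\|\le2\beta^2$. By Lemma 3(a),
$$\ell\beta^2<\|P\vartheta_i\|^2\le2\beta^2\,\vartheta_i^\top G_i^{-1}\vartheta_i.$$
Thus $\det G_{i+1}\ge2\det G_i$. The tasks of the group span at most $r$ dimensions, so $2^j\le(1+j/\beta^2)^r\le(1+T^2)^r$. This proves the claim.

Taking expectations,
$$Q/2\le r\ell(n_{\rm c}+3Q/k)+1=r\ell n_{\rm c}+Q/4+1.$$
Hence $Q\le4r\ell n_{\rm c}+4$. Trivially, $Q\le4S$ as well. ∎

## C. Supporting Results for Task Switch Detection

Condition on the history at the start of a dithered commitment. Let $\theta(s)$ be the parameter in commitment round $s$, and define
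$$\mu(s)=\sqrt{1-\rho^2}\,\hat g^\top\theta(s)+v(s)^\top\theta(s)$$
through the end of the frame, whether or not an alarm occurs. On $\mathcal G$, this is the mean reward in every dithered round that is played.

**Lemma 6 (No false alarms)** *On $\mathcal G$, no alarm is raised while the first task of the frame is in force.*

*Proof.* Lemmas 4 and 1(c), together with (G3), give $|v(s)^\top\theta|^2\le C\ell^7/H\le\tau^2$. Thus any two values of $\mu$ differ by at most $2\tau$. Since $\rho\le1/16$, we also have $\mu(s)\ge\frac38\sqrt{1-\rho^2}-\rho\ge\frac14$. By (G1), neither condition in (1) holds. ∎

The next lemma replaces the detectability assumption. It assumes nothing about the size or direction of the switch, or about the accuracy of $\hat g$.

**Lemma 7 (Cost of an unnoticed switch)** *Suppose that $\theta$ is in force in commitment rounds $s_0+1,\dots,s_0+n_1$, where $s_0\ge0$. Let $A_n$ be the event that $\mathcal G$ holds and no alarm is raised through round $s_0+n$. Then*
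$$\|P_i\theta\|^2\sum_{n=1}^{n_1}\Pr(A_n)\lesssim\lambda_i,\qquad i=1,2.$$

*Proof.* Fix $i$ and drop it from $\sigma_i,h_i,a_i,\xi_i$. We may assume $\Delta:=\|P_i\theta\|>0$. Since $\Delta\le1$, the terms with $n<16$ contribute at most $16$, so let $n\ge16$.

By (1) and (G1), on $A_n$ any two intervals $I,J\subseteq[1,s_0+n]$ of length at least $n/24$ satisfy
$$|\bar\mu_I-\bar\mu_J|\le\omega_n:=2\tau+20\sqrt{\ell/n}.\tag{C.1}$$
We apply this to two pairs of intervals. Recall that a Gaussian of standard deviation $\varsigma$ and any mean falls in $[-\omega,\omega]$ with probability at most $\omega/\varsigma$.

*First pair.* The rounds in $(s_0+n/2,s_0+n]$ meet at most two stages. Hence they contain an interval $I$ of length at least $n/4$ inside one stage $[2^j,2^{j+1})$, with $j\ge2$. Let $J$ be the preceding stage, whose length is at least $n/8$.

The vector $\xi(j)$ enters $D=\bar\mu_I-\bar\mu_J$ only through the summand $\sigma\xi(j)^\top\theta\sim\mathcal N(0,\sigma^2\Delta^2)$. Conditionally on all other dither vectors,
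$$\Pr(|D|\le\omega_n)\le\frac{\omega_n}{\sigma\Delta}.\tag{C.2}$$
In particular, $\Delta^2\Pr(A_n)\le\omega_n/\sigma$.

*Second pair.* Suppose also that $n\ge12h$, and let $b$ be the power of two in $(n/24,n/12]$. Then $b\ge h$ and $|I|\ge3b$. So $I$ contains two complete blocks $I',J'$ of layer $b$.

In $D'=\bar\mu_{I'}-\bar\mu_{J'}$, the vector $\xi(j)$ cancels. The layer-$b$ vector of $I'$ contributes an independent Gaussian summand of standard deviation $a(b)\Delta$. Combining this with (C.1) and the conditional bound (C.2) gives
$$\Delta^2\Pr(A_n)\le\frac{\omega_n^2}{\sigma a(b)}\le\omega_n^2\Big(\frac1{\sigma^2}+\frac{24h^{3/2}}{\sigma n}\Big).$$

*Summation.* We have $\omega_n^2\lesssim1/H+1/n$. Use the first bound for $n<12h$ and the second for $12h\le n\le N$. This yields
$$\Delta^2\sum_n\Pr(A_n)\lesssim1+\frac{h/\sqrt H+\sqrt h}{\sigma}+\frac{N/H+1}{\sigma^2}+\frac{h^{3/2}/H+\sqrt h}{\sigma}.$$
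By Lemma 1(a), every term is $O(\lambda_i)$. ∎

## D. Proof of Theorem 1

The complement of $\mathcal G$ contributes at most $2/T$ to the expected regret. We show that frame $f$ otherwise contributes $\lesssim\lambda_1+\lambda_2\mathbb Eq_f$.

*Exploration.* The expected length of OD is at most $\ell(1+\lambda_1(1+\log T))\lesssim\lambda_1$. The lengths of RepT and RepL are $\lesssim\lambda_1$ and $\lesssim\lambda_2$, respectively. By Lemma 3(c), the frame makes at most $2\mathbb Eq_f$ calls to RepL in expectation. Each round costs at most $2$, so exploration obeys the claimed bound.

*Dithered commitment.* Consider either task $\theta$ of the frame, and write $\Delta_i=\|P_i\theta\|$. If $\hat g^\top\theta<0$, then $\mu(s)\le\rho\le1/16$ on this task. The second condition in (1) raises an alarm within $256\ell$ rounds, so the regret is $O(\ell)$.

If $\hat g^\top\theta\ge0$, then
$$\|\theta\|-\hat g^\top\theta=\frac{\Delta_1^2+\Delta_2^2}{\|\theta\|+\hat g^\top\theta}\le2(\Delta_1^2+\Delta_2^2).\tag{D.1}$$
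Also $|v(s)^\top\theta|\le\rho(\Delta_1^2+\Delta_2^2)^{1/2}$. Each round therefore costs at most $3(\Delta_1^2+\Delta_2^2)+2\rho^2$.

On $\mathcal G$, the number of dithered rounds played on $\theta$ is at most $\min\{N,1+\sum_n\mathbf 1_{A_n}\}$. By Lemma 7 and $N\rho^2\lesssim\lambda_1$, their conditional expected regret is
$$\lesssim\lambda_1+\min\{N\Delta_2^2,\lambda_2\}\lesssim\lambda_1+\lambda_2q(\theta,U_f).\tag{D.2}$$
The last step uses $\Delta_2\le\operatorname{dist}(\theta,U_f)$ and Lemma 3(b).

*After an alarm.* By Lemma 6, the only switch of the frame has already happened. If the second exploration finishes, Lemmas 4 and 1 give
$$\hat g^\top\theta>0,\qquad N\Delta_1^2\lesssim\lambda_1,\qquad N\Delta_2^2\lesssim\lambda_1+d/\gamma\lesssim\lambda_2.$$
By (D.1), the remaining rounds also satisfy (D.2).

Summing over frames and applying Lemma 5, we obtain
$$\mathbb ER_T\lesssim S\lambda_1+M\lambda_2=2\gamma T.$$

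*Budgets.* A call to Explore makes $\lesssim r$ changes, plus $d$ if OD fires. Transitions between phases and stages add $O(\ell)$ changes per frame. By Lemma 5, all these changes number $\lesssim rS+dM=K_0$ in expectation. Each moves the action by at most $2$.

Every other change occurs at a multiple of $h_1$ or $h_2$ in commitment time. There are $O(T/h_1+T/h_2)=O(K)$ of them. Projection onto a ball does not increase distances, so the expected travel caused by layer $b$ of $v_i$ is
$$\lesssim\frac Tb\,a_i(b)\sqrt{p_i}\le\frac{T\sqrt{p_i}}{h_i^{3/2}}\le V.$$
There are at most $2\ell$ layers, which completes the proof. ∎

## E. Proof of Theorem 2

Fix $(p,m)\in\{(r,S),(d,M)\}$. Consider sequences in $\mathbb R^p\subseteq\mathbb R^d$ with at most $m$ tasks, each of length at least $N/2$ and norm in $[1/2,1]$. They satisfy Assumption 1. In the first case one run suffices, and in the second we use runs of $r$ tasks.

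Projecting the actions onto $\mathbb R^p$ preserves rewards and budgets, so we work in $\mathbb R^p$. Let $\bar\gamma T$ be the algorithm's worst expected regret on these sequences. It suffices to prove $\bar\gamma T\ge cF(p,m)$. For $\|x\|\le1$ and $\|\theta\|\ge1/2$, we will use
$$\|\theta\|-x^\top\theta\ge\tfrac14\big\|x-\theta/\|\theta\|\big\|^2.\tag{E.1}$$

**Estimation** This part is a bounded-norm version of the standard lower bound (Rusmevichientong and Tsitsiklis, 2010). Take $m$ tasks, each of length at least $n=\lfloor T/m\rfloor\ge p^2$. Give each the parameter $(1/2,\pm\alpha,\dots,\pm\alpha)$, with independent uniform signs and $\alpha^4=1/(144n)$. Then $\|\theta\|\in[1/2,1]$ and $\alpha':=\alpha/\|\theta\|\in[\alpha,2\alpha]$.

Fix a task, a coordinate $j\ge2$, and all other signs. Let $L_\pm=\mathbb E_\pm\sum_t(x_{t,j}\mp\alpha')^2$, summed over the first $n$ rounds of the task. If $L_+\le n\alpha'^2/10$, then the divergence between the two laws through these rounds is
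$$2\alpha^2\,\mathbb E_+\sum_tx_{t,j}^2\le18n\alpha^4=1/8.$$
Pinsker's inequality then gives $\Pr_+(x_{t,j}\le0)+\Pr_-(x_{t,j}>0)\ge3/4$ for each $t$, so $L_++L_-\ge3n\alpha'^2/4$. In either case, $L_++L_-\ge n\alpha^2/10$. Averaging over signs and summing (E.1) over coordinates and tasks yields
$$\bar\gamma T\ge c\,p\sqrt{mT}.\tag{E.2}$$

**Reduction for the budget terms** Let $h_*=c_1\max\{T/K,(pT^2/V^2)^{1/3}\}$ for a small absolute constant $c_1$. The last two terms of $F(p,m)$ sum to $\Theta((pm^2Th_*)^{1/3})$. If $h_*\le2\sqrt{pT/m}$, then (E.2) already covers them.

Otherwise put $h=\lfloor h_*\rfloor$. Since $K,V\ge pm$ and $T/m\ge p^2$,
$$p\le\sqrt{pT/m}\le h\le c_1T/m.\tag{E.3}$$
The proof of Lemma 1(b) shows that $F(p,m)\le3T$. We may therefore assume $\bar\gamma\le2^{-18}$.

**The hard instances** Take $b=\lfloor m/2\rfloor$ blocks of length $4n$, where now $n=\lfloor T/(4b)\rfloor\ge N/2$. Leftover rounds extend the last task. We have $bn\ge T/8$ and $h\le n$.

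Independently for each block, draw a round $\nu$ uniformly from its second quarter, and draw
$$w=ue_1+\tfrac12e_j,\qquad u\sim\operatorname{Unif}[-\varsigma,\varsigma],\quad j\sim\operatorname{Unif}\{2,\dots,p\},\quad \varsigma=46\sqrt{\bar\gamma/p}.$$
With probability $1/2$, the parameter is $e_1/2$ throughout the block. Otherwise it switches from $e_1/2$ to $e_1/2+w$ after round $\nu$. All resulting sequences belong to our class.

Choose a block uniformly. Let $\Pr_0$ be the law given that it has no switch, and let $\Pr_w$ be the law given that it switches by $w$. Let $\mathcal F$ consist of the block index, its $\nu$, and the history through $\nu$. The law of $\mathcal F$ is the same in all these cases.

If $Z_t\ge0$ and $\mathbb E\sum_tZ_t\le Z$ on every sequence, then averaging over the block and $\nu$ gives
$$\mathbb E_0Z_{\nu+i}\le\frac{2Z}{bn}\le\frac{16Z}T,\qquad0\le i\le h.\tag{E.4}$$

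**The agent is often nearly still** Let $a=\frac1{32}\sqrt{p/h}\le\frac1{32}$. Let $E$ be the event that $\|x_t-x_\nu\|\le a$ for all $\nu<t\le\nu+h$. Applying (E.4) to the two budgets gives
$$\Pr\nolimits_0(E^c)\le\frac{16h}T\min\Big\{K,\frac Va\Big\}\le\max\{16c_1,512c_1^{3/2}\}\le\frac18.$$
Applying it to the regret and using (E.1) gives $\mathbb E_0\|x_\nu-e_1\|^2\le64\bar\gamma$. By Markov's inequality, with probability at least $1/2$,
$$\Pr\nolimits_0(E\mid\mathcal F)\ge\tfrac12\qquad\text{and}\qquad\|x_\nu-e_1\|^2\le256\bar\gamma.\tag{E.5}$$
Fix such an $\mathcal F$.

**Many switches are nearly silent** Let $\mathcal I$ be the rounds of $(\nu,\nu+h]$ that precede the first action farther than $a$ from $x_\nu$. Define
$$\Sigma=\mathbb E_0\Big[\sum_{t\in\mathcal I}(x_t-x_\nu)(x_t-x_\nu)^\top\,\Big|\,\mathcal F\Big].$$
Then $\operatorname{tr}\Sigma\le ha^2=2^{-10}p$. By this bound and (E.5), at least half of the indices $j\ge2$ satisfy both
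$$x_{\nu,j}^2\le2048\bar\gamma/p\le\varsigma^2,\qquad \Sigma_{jj}\le2^{-7}.$$

Fix such a $j$. The map $u\mapsto x_\nu^\top w=x_{\nu,1}u+x_{\nu,j}/2$ has slope in $[1/2,1]$ and a zero in $[-\varsigma,\varsigma]$. Hence $|x_\nu^\top w|\le1/(32\sqrt h)$ holds with probability at least $\min\{1,1/(64\varsigma\sqrt h)\}$ over $u$.

For such $w$, stop the experiment after round $\nu+h$, or earlier when an action farther than $a$ from $x_\nu$ is selected, before its reward is seen. The stopped experiment determines $E$. By the chain rule, the divergence between its conditional laws under $\Pr_0$ and $\Pr_w$ is
$$\frac12\mathbb E_0\Big[\sum_{t\in\mathcal I}(x_t^\top w)^2\,\Big|\,\mathcal F\Big]\le h(x_\nu^\top w)^2+w^\top\Sigma w\le2^{-10}+2\varsigma^2\operatorname{tr}\Sigma+\frac{\Sigma_{jj}}2\le\frac18.$$
Pinsker's inequality and (E.5) give $\Pr_w(E\mid\mathcal F)\ge1/4$.

**Conclusion** After the switch, the action $e_1$ has regret at least $1/8$. On $E$, each of the next $h$ actions lies within $16\sqrt{\bar\gamma}+a\le1/16$ of $e_1$, so each has regret at least $1/16$. Multiplying the probabilities above and summing over blocks gives
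$$\bar\gamma T\ge c\,mh\min\Big\{1,\sqrt{\frac p{\bar\gamma h}}\Big\}.$$
Therefore $\bar\gamma T\ge c\min\{mh,(pm^2Th)^{1/3}\}$. By (E.3), the minimum is its second argument. Together with (E.2), this proves the theorem. ∎

## F. Proof of Proposition 1

(a) Let $K\le K_0/36$, and choose $(p,m)\in\{(r,S),(d,M)\}$ with $pm\ge K_0/2$. Take $m$ tasks, each of length at least $\lfloor T/m\rfloor$, drawn independently and uniformly from the unit sphere of $\mathbb R^p$. Put $j=\lfloor p/2\rfloor\ge p/3$. In a uniformly chosen task, the agent uses more than $j$ distinct actions with probability at most $K/(mj)\le1/6$.

Orthonormalize the first $j$ distinct actions of this task in order, padding the result to $j$ vectors if necessary. Each new vector depends on $\theta$ only through the inner products of $\theta$ with the preceding vectors. Given these products, the remaining component of $\theta$ is uniformly oriented.

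It follows that the projection $P$ onto the $j$ vectors satisfies $\mathbb E\|P\theta\|^2=j/p\le1/2$. Thus $\|P\theta\|^2\le3/4$ with probability at least $1/3$. With probability at least $1/6$, every round of the task therefore has regret at least $1-\sqrt3/2$.

(b) Use the blocks of Appendix E with $m=S$, $w=\frac34e_2$ and $h=\lfloor T/(64K)\rfloor$. For $S\le K\le T/64$, we have $1\le h\le n$. Let $\bar\gamma T$ again be the worst expected regret. If $\bar\gamma\ge1/128$, the claim follows from $K\ge S$.

Otherwise, (E.4) shows that under $\Pr_0$ the agent plays $e_1$ throughout $[\nu,\nu+h]$ with probability at least $1-32\bar\gamma-16hK/T\ge1/2$. This event has the same probability under $\Pr_w$, because the switch does not affect the reward of $e_1$. It then costs $h/4$. Summing over blocks gives $\bar\gamma T\ge cSh=\Omega(ST/K)$. ∎
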